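\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Mutual Information and the Independence of\\ 2-Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two infinite binary sequences $R_1$ and $R_2$ are \emph{independently random} if the pair $(R_1,R_2)$ is Martin-L\"of random with respect to the uniform product measure. Case and Lutz showed that the mutual information between the $n$-bit prefixes of such sequences is $o(n)$, and that this bound does not imply independence. We determine how far the bound must be lowered for the converse to hold. Our main theorem says that, if $R_1$ and $R_2$ are each 2-random, then they are independently random if and only if
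\[
I(R_1\uh n:R_2\uh n)\le 2K(n)+O(1),
\]
where $K(n)$ is the prefix complexity of $n$.

We also show that this criterion is sharp. The term $O(1)$ cannot be replaced by any function tending to infinity, and it is not enough that one sequence be 2-random and the other random. A computable function $f$ bounds the mutual information of an independently random pair, up to an additive constant, exactly when $\sum_n2^{-f(n)/2}<\infty$. All these bounds are also satisfied by Chaitin's $\Omega$ and a certain random rearrangement of its bits that is Turing equivalent to it.
\end{abstract}

\section{Introduction}

In Shannon's theory, two random variables are independent exactly when their mutual information is zero. Algorithmic information theory offers counterparts of both sides of this equivalence for individual infinite sequences. The counterpart of independence is \emph{independent randomness}, the Martin-L\"of randomness of a pair $(R_1,R_2)$ with respect to a product measure. The counterpart of mutual information is the function
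\[
I_n(R_1,R_2)=K(R_2\uh n)-K(R_2\uh n\mid R_1\uh n),
\]
which measures how much the first $n$ bits of one sequence help in describing the first $n$ bits of the other.

Case and Lutz \cite{CL} compared these two notions by means of the upper mutual dimension $Mdim(R_1:R_2)=\limsup_n I_n(R_1,R_2)/n$. They proved that independently random sequences have mutual dimension $0$, and they used Kakutani's theorem to find two random sequences that have mutual dimension $0$ without being independently random \cite[Corollaries 3.11 and 3.15]{CL}. One can hope to improve the first result by lowering the bound $o(n)$, and the second by finding dependent pairs that obey the lower bound. Our objective is to find out where these improvements end. We work throughout with binary sequences whose individual randomness is with respect to the uniform measure.

The closest earlier work is at logarithmic precision. Calude and Zimand \cite{CZ} call two sequences finitary-independent if their prefixes have logarithmically bounded mutual information. Independently random sequences have this property, but it does not characterize them, since it survives copying a very sparse set of bits from one sequence to the other. Levin's mutual information of infinite sequences \cite{Levin} is a different quantity, in which the entire sequences serve as oracles. For a single sequence there are exact results of the kind that we seek. Miller and Yu \cite{MY08}, following G\'acs \cite{Gacs}, characterized randomness by the lower bound $n-K(n)-O(1)$ on the plain complexity of prefixes, and they showed that $K$ can be replaced here by a suitable computable function.

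In section 2 we find the right bound. Independently random pairs satisfy $I_n\le 2K(n)+O(1)$, and every computable bound that such a pair satisfies follows from this one. The factor $2$ cannot be avoided by any coupling: every pair of random sequences has $I_n\ge 2\log n-O(\log\log n)$ infinitely often.

In section 3 we prove our main theorem, Theorem \ref{main}. It says that two 2-random sequences (sequences that are each random relative to the halting problem) are independently random if and only if $I_n\le 2K(n)+O(1)$. Its content is a lower bound on the mutual information of dependent pairs. The difficulty is that mutual information is a difference of complexities. A length at which a pair is compressible may also be a length at which its components are more compressible than usual, and the two effects can cancel. We show that repeated cancellation would move the pair through every level of a Martin-L\"of test within a bounded amount of time.

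In section 4 we show that the main theorem fails if its bound is relaxed by any function tending to infinity, or if either sequence is only assumed to be random. For the computable, strongly positive product couplings with uniform marginals that supply the counterexample of \cite{CL}, the criterion holds without 2-randomness. For general computable couplings it does not, and we construct a coupled random pair that obeys the bound even though each sequence is a rearrangement of the other and computes it.

\section{Mutual Information in Cantor Space}

In this section we determine the computable bounds on mutual information that independently random sequences obey. We first fix notation and collect the known results that we use. General references are \cite{DH,LV}.

Let $\C=\{0,1\}^\infty$, and let $\mu$ be the uniform measure on $\C$. We write $X\uh n$ for the first $n$ bits of $X$, $\lambda$ for the empty string, $\sqsubseteq$ for the prefix relation, and $\oplus$ for bitwise addition modulo $2$. Logarithms are to base $2$. If $|u|=|w|=n$, the \emph{cell} $(u,w)$ of \emph{level} $n$ is the set of pairs $(X,Y)$ with $u\sqsubseteq X$ and $w\sqsubseteq Y$. The \emph{sections} of $V\subseteq\C\times\C$ are
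\[
V_X=\{Y\mid (X,Y)\in V\},\qquad V^Y=\{X\mid (X,Y)\in V\}.
\]

\begin{definition}
A sequence is \emph{random} if it is Martin-L\"of random with respect to $\mu$, \emph{$A$-random} if it is random relative to the oracle $A$, and \emph{2-random} if it is random relative to the halting problem $\emptyset'$. Two sequences are \emph{independently random} if their pair is Martin-L\"of random with respect to $\mu\times\mu$.
\end{definition}

The last notion is never relativized in this paper, even when the two sequences are 2-random.

\begin{definition}
Let $K$ denote prefix complexity. As in \cite{CL}, the \emph{mutual information} between strings $u$ and $w$ is $I(u:w)=K(w)-K(w\mid u)$. For $X,Y\in\C$ we write $I_n(X,Y)=I(X\uh n:Y\uh n)$.
\end{definition}

Constants in bounds such as $I_n(X,Y)\le f(n)+O(1)$ may depend on $X$, $Y$, and $f$, but not on $n$. We freely use the standard relations $\sum_w2^{-K(w)}\le1$, $\sum_w2^{-K(u,w)}=O(2^{-K(u)})$,
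\[
K(w)\le |w|+K(|w|)+O(1),\qquad K(u,w)=K(u)+K(w\mid u,K(u))+O(1),
\]
and the fact that $K(n)\le g(n)+O(1)$ for every computable $g$ with $\sum_n2^{-g(n)}<\infty$. The chain rule implies that
\begin{equation}\label{sym}
\max\{I_n(X,Y),I_n(Y,X)\}\le K(X\uh n)+K(Y\uh n)-K(X\uh n,Y\uh n)+O(1).
\end{equation}

\begin{theorem}[see \cite{DH,LV}]\label{facts}\leavevmode
\begin{enumerate}
\item \textup{(Levin, Schnorr)} A pair $(X,Y)$ is random with respect to a computable measure $\nu$ if and only if $K(X\uh n,Y\uh n)\ge-\log\nu(X\uh n,Y\uh n)-O(1)$. The same holds for single sequences.
\item A nonnegative lower semicomputable function with finite integral with respect to a computable measure is finite at every point that is random for that measure. In particular \textup{(Miller and Yu \cite{MY08})}, $\sum_n2^{n-K(X\uh n)}<\infty$ for every random $X$.
\item \textup{(van Lambalgen)} $X$ and $Y$ are independently random if and only if $X$ is random and $Y$ is $X$-random.
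\item \textup{(Miller \cite{Miller})} $X$ is 2-random if and only if $n+K(n)-K(X\uh n)$ does not tend to infinity.
\item \textup{(Ku\v{c}era \cite{Kucera})} Every $\Pi^0_1(A)$ class of positive measure contains a tail of every $A$-random sequence.
\end{enumerate}
\end{theorem}

The necessary condition follows at once from these facts.

\begin{observation}\label{necessary}
If $R_1$ and $R_2$ are independently random, then $I_n(R_1,R_2)-2K(n)\to-\infty$.
\end{observation}

\begin{proof}
By (\ref{sym}), $I_n(R_1,R_2)-2K(n)\le 2n-K(R_1\uh n,R_2\uh n)+O(1)$. The function $\sum_n2^{2n-K(X\uh n,Y\uh n)}$ is lower semicomputable and has integral at most $1$. It is therefore finite at $(R_1,R_2)$, and its terms tend to $0$.
\end{proof}

One might expect $K(n)$ in place of $2K(n)$, because the two prefixes appear to share nothing but their length. However, the length may encode part of $R_1\oplus R_2$. Coding bits of a sequence into the lengths of its prefixes goes back to Martin-L\"of \cite{ML} and was developed by Miller and Yu \cite{MY08,MY11}. The next two theorems apply this idea to pairs.

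\begin{theorem}\label{integral}
Let $f:\N\to\N$ be computable, and let $R_1$ and $R_2$ be independently random. The following conditions are equivalent.
\begin{enumerate}
\item $\sum_n2^{-f(n)/2}<\infty$.
\item $2K(n)\le f(n)+O(1)$.
\item $I_n(R_1,R_2)\le f(n)+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have already seen that 1 implies 2 and 2 implies 3. Assume that 3 holds and 1 fails, and let $g(n)=\lceil f(n)/2\rceil$. The series $\sum2^{-g(n)}$ diverges even when restricted to those $n$ with $g(n)\le n/2$. We can thus compute pairwise disjoint finite sets $B_k$ such that $g(n)+k\le n$ for all $n\in B_k$ and
\[
\sum_{n\in B_k}2^{-g(n)-k}=1.
\]
(First obtain a sum of at least $1$. The terms are powers of $2$, so adding them in decreasing order reaches exactly $1$.) Compute a complete prefix code $(c_n)_{n\in B_k}$ with $|c_n|=g(n)+k$. Let $E_k$ be the set of pairs $(X,Y)$ for which some $n\in B_k$ satisfies
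\[
c_n\sqsubseteq X\oplus Y\quad\text{and}\quad K(Y\uh n)\le n+g(n).
\]
These sets are uniformly $\Sigma^0_1$. A string $w$ of length $n\in B_k$ with $K(w)\le n+g(n)$ contributes measure $2^{-n-g(n)-k}\le2^{-k}2^{-K(w)}$ to $E_k$. Hence $(E_k)$ is a Martin-L\"of test.

For each $k$, take the $n\in B_k$ with $c_n\sqsubseteq R_1\oplus R_2$. From $R_1\uh n$ we can compute $n$, $k$, $c_n$, and the first $|c_n|$ bits of $R_2$. Thus $K(R_2\uh n\mid R_1\uh n)\le n-g(n)-k+O(1)$, and condition 3 gives $K(R_2\uh n)\le n+g(n)-k+O(1)$. It follows that $(R_1,R_2)\in E_k$ for all large $k$, a contradiction.
\end{proof}

\begin{corollary}
If $R_1$ and $R_2$ are independently random, then
\[
\limsup_{n\to\infty}\frac{I_n(R_1,R_2)-2\log n}{\log\log n}=2.
\]
\end{corollary}

The leading term cannot be reduced by making the sequences dependent.

\begin{theorem}
If $R_1$ and $R_2$ are random, then for every sufficiently large $L$ there is an $n\in[2^L,2^{L+1})$ such that $I_n(R_1,R_2)\ge2L-O(\log L)$.
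\end{theorem}

\begin{proof}
Write $u=R_1\uh 2L=u_1u_2$ and $w=R_2\uh 2L=w_1w_2$, where the four blocks have length $L$. Let $n\in[2^L,2^{L+1})$ and $a=(w,n)$. Since $R_2\uh n$ determines $a$, and $R_1\uh n$ determines $(u,n)$,
\begin{align*}
K(R_2\uh n)&=K(a)+K(R_2\uh n\mid a,K(a))+O(1),\\
K(R_2\uh n\mid R_1\uh n)&\le K(w\mid u,n)+K(K(a))+K(R_2\uh n\mid a,K(a))+O(1).
\end{align*}
As $K(a)=O(L)$, subtraction gives $I_n(R_1,R_2)\ge K(w,n)-K(w\mid u,n)-O(\log L)$.

For $i=1,2$, let $n_i$ be the integer whose binary expansion is $1$ followed by $u_i\oplus w_i$. Then $(w,n_i)$ and $(w,u_i)$ determine one another, as do $(u,n_i)$ and $(u,w_i)$. Therefore
\[
I_{n_i}(R_1,R_2)\ge K(u_i,w)+K(u,w_i)-K(u,w)-O(\log L).
\]
By the chain rule, $K(u_1,w)+K(u_2,w)\ge K(u,w)+K(w)-O(\log L)$, and the same holds with $u$ and $w$ exchanged. Hence
\[
I_{n_1}(R_1,R_2)+I_{n_2}(R_1,R_2)\ge K(u)+K(w)-O(\log L)\ge4L-O(\log L).\qedhere
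\]
\end{proof}

\section{Mutual Information and Independent Randomness}

In this section we prove the converse of Observation \ref{necessary} for 2-random sequences. We build a test $U_1,U_2,\ldots$ that contains every dependent pair. Pairs that enter $U_j$ are assigned to lengths $n$ in such a way that the pairs assigned to any one length form a set with small sections. If $(X,Y)$ is assigned to $n$, then $Y\uh n$ is easy to describe from $X\uh n$. If $I_n(X,Y)$ is also small, then $Y\uh n$ has a short unconditional description, and we put $(X,Y)$ into $U_{j+1}$ when this description appears. The role of 2-randomness is to limit the time that these steps take.

We measure time by the progress of Chaitin's random real $\Omega\in(0,1)$, which we identify with its binary expansion. Fix a computable sequence of dyadic rationals $0=\Omega_0<\Omega_1<\cdots$ converging to $\Omega$, and let
\[
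\tau(t)=\Omega-\Omega_t.
\]
The following lemma is the argument of Ku\v{c}era and Slaman \cite{KS} relative to an oracle. Miller \cite{Miller} used this connection between $\Omega$ and 2-randomness in proving Theorem \ref{facts}(4).

\begin{lemma}\label{tail}
Let $X$ be 2-random, and let $a_1,a_2,\ldots$ be an $X$-computable sequence of nonnegative rationals with finite sum. There is a constant $C$ such that $\sum_{s\ge t}a_s\le C\tau(t)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Since $\emptyset'$ computes $\Omega$, Theorem \ref{facts}(3) shows that $\Omega$ is $X$-random. Given $k$, let $r_0=0$, $l_s=\max\{\Omega_s,r_{s-1}\}$, and $r_s=l_s+2^{-k}a_s$. The union of the intervals $(l_s,r_s)$ is $\Sigma^0_1(X)$, uniformly in $k$, and has measure $O(2^{-k})$. Fix a $k$ for which it omits $\Omega$. As $\Omega$ is irrational, induction gives $r_s<\Omega$ for all $s$. The intervals with $s\ge t$ are then disjoint subsets of $[\Omega_t,\Omega]$, so we can take $C=2^k$.
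\end{proof}

We next divide the growth of $\Omega$ into pieces of various sizes. The finest division is
\[
p_0(s)=\Omega_s-\Omega_{s-1}\qquad(s\ge1).
\]

\begin{lemma}\label{weights}
There are integers $1\le b_1<b_2<\cdots$ and a computable array of nonnegative dyadic rationals $p_i(s)$ with the following properties, for all $i,s\ge1$ and $t\ge0$.
\begin{enumerate}
\item If $\tau(s-1)>2^{-b_i}$, then $p_0(s)\ge2^{-b_{i+1}}$.
\item If $p_i(s)>0$, then $p_i(s)\ge2^{-b_i}$.
\item $\tau(t)-2^{-b_i}\le\sum_{s>t}p_i(s)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_1[r]=1$. Let $b_{i+1}[r]$ be the least integer $b>b_i[r]$ such that $p_0(s)\ge2^{-b}$ for all $1\le s\le r$ with $\Omega_r-\Omega_{s-1}>2^{-b_i[r]}$. This array is computable. By induction on $i$, $b_i[r]$ is nondecreasing in $r$ and has a finite limit $b_i$. Indeed, the set of $s$ considered in defining $b_{i+1}[r]$ increases with $r$ to the finite set $\{s\mid\tau(s-1)>2^{-b_i}\}$. This also proves 1.

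Let $\Omega^i_s$ be $\Omega_s$ rounded down to a multiple of $2^{-b_i[s]}$, and let $p_i(s)=\Omega^i_s-\Omega^i_{s-1}$. The numbers $\Omega^i_s$ are nondecreasing in $s$ and are multiples of $2^{-b_i}$, which proves 2. Property 3 holds because $0\le\Omega^i_t\le\Omega_t$ and $\Omega-2^{-b_i}\le\lim_s\Omega^i_s\le1$.
\end{proof}

The construction below uses only the computable array $p_i(s)$, and not the limits $b_i$.

Let $(W_j)_{j\ge1}$ be a universal Martin-L\"of test for $\mu\times\mu$, with $(\mu\times\mu)(W_j)\le2^{-5j}$. Let $W_j[t]$ be computable clopen approximations that increase to $W_j$ and are empty for $t<j$. Let $K_t(w)\in\N\cup\{\infty\}$ be a computable approximation that decreases to $K(w)$, with $K_t(w)=\infty$ for $t\le|w|$.

By recursion on $j$ we define uniformly computable clopen sets $U_j[t]$, increasing in $t$, with union $U_j$. The \emph{entry time} of a pair in $U_j$ is the least $t$ such that it lies in $U_j[t]$. Let $U_1[t]=W_1[t]$.

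Suppose that the sets $U_j[t]$ have been defined. For each $0\le i\le2j$ we define pairwise disjoint clopen sets $V(j,i,s)$ by recursion on $s\ge1$. If $p_i(s)=0$, let $V(j,i,s)=\emptyset$. Otherwise proceed as follows.
\begin{enumerate}
\item Let $n=n(j,i,s)$ be the least number of the form $2^j3^i5^s7^k$ such that
\begin{equation}\label{quota}
q=2^{n-3j}p_i(s)
\end{equation}
is an integer and all the sets $U_j[r]$ and $V(j,i,r)$ with $r<s$ are unions of cells of level $n$.
\item List the cells of level $n$ that lie in $U_j[s-1]$ and in no $V(j,i,r)$ with $r<s$. Put cells with \emph{later} entry times first, and break ties lexicographically.
\item Go through the list, and \emph{accept} each cell $(u,w)$ unless $q$ cells with first component $u$, or $q$ cells with second component $w$, have already been accepted from this list. Let $V(j,i,s)$ be the union of the accepted cells.
\end{enumerate}
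Finally, let $U_{j+1}[t]$ be the union of $W_{j+1}[t]$ and all cells $(u,w)$ that are accepted for some triple $(j,i,s)$ and satisfy
\begin{equation}\label{promote}
2^{|w|-K_t(w)}\ge4^jp_i(s).
\end{equation}
Only the finitely many triples with $n(j,i,s)<t$ can contribute. Thus $U_{j+1}[t]$ is a computable clopen set, and it is empty for $t<j+1$. Note that the number $n(j,i,s)$ determines its triple.

\begin{lemma}\label{measure}
$\sum_j2^{4j}(\mu\times\mu)(U_j)<\infty$.
\end{lemma}

\begin{proof}
Let $w$ have length $n=n(j,i,s)$ and satisfy (\ref{promote}) for some $t$. The accepted cells with second component $w$ have total measure at most
\[
q4^{-n}=2^{-n-3j}p_i(s)\le2^{-5j}2^{-K(w)}.
\]
Each $w$ belongs to at most one triple, so $(\mu\times\mu)(U_{j+1})\le2^{-5(j+1)}+2^{-5j}$.
\end{proof}

\begin{definition}
Let $G(n)=\lceil\log(j^3/p_i(s))\rceil$ if $n=n(j,i,s)$, and let $G(n)=n$ for all other $n$.
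\end{definition}

The function $G$ is computable, and $\sum_n2^{-G(n)}\le2+\sum_j(2j+1)j^{-3}<\infty$. Hence
\begin{equation}\label{KG}
K(n)\le G(n)+O(1).
\end{equation}

The next lemma bounds the time that a pair with small mutual information takes to move from one level of the test to the next.

\begin{lemma}\label{step}
Let $X$ and $Y$ be 2-random sequences that are not independently random and satisfy $I_n(X,Y)\le2G(n)+O(1)$. Let $t_j$ be the entry time of $(X,Y)$ in $U_j$. There is a $j_0$ with the following property. If $j\ge j_0$, $0\le i\le2j$, and
\begin{equation}\label{capacity}
\sum_{s>t_j}p_i(s)\ge\tau(t_j)/2,
\end{equation}
then there is an $s>t_j$ such that
\[
\sum_{t_j<r<s}p_i(r)\le\tau(t_j)/4\qquad\text{and}\qquad\tau(t_{j+1})\ge2p_i(s)>0.
\]
\end{lemma}

\begin{proof}
Each $t_j$ exists because $(X,Y)\in W_j\subseteq U_j$. Consider the three sequences, indexed by $t\ge1$,
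\begin{gather*}
\sum_{j\le t}2^{4j}\mu\big((U_j[t]\setminus U_j[t-1])_X\big),\qquad
\sum_{j\le t}2^{4j}\mu\big((U_j[t]\setminus U_j[t-1])^Y\big),\\
\sum_{n<t}\big(2^{n-K_t(Y\uh n)}-2^{n-K_{t-1}(Y\uh n)}\big).
\end{gather*}
The first is computable from $X$, and the other two from $Y$. All three have finite sums, by Lemma \ref{measure} and Theorem \ref{facts}(2). Lemma \ref{tail} therefore gives a constant $C\ge1$ such that, for all $j,t\ge1$ and all $n$,
\begin{align}
\mu\big((U_j\setminus U_j[t-1])_X\big)+\mu\big((U_j\setminus U_j[t-1])^Y\big)&\le C2^{-4j}\tau(t),\label{demand}\\
2^{n-K_t(Y\uh n)}-2^{n-K_{t-1}(Y\uh n)}&\le C\tau(t).\label{drop}
\end{align}
Let $2^j\ge4C$, and let $i\le2j$ satisfy (\ref{capacity}).

We first show that $(X,Y)$ is soon accepted. Call $r>t_j$ a \emph{waiting stage} if $(X,Y)$ lies in none of $V(j,i,1),\ldots,V(j,i,r)$. At a waiting stage with $p_i(r)>0$, the cell containing $(X,Y)$ is on the list and is rejected. Hence $q$ previously accepted cells share its first component, or $q$ share its second component. These cells precede it on the list, so their entry times are at least $t_j$. By (\ref{quota}), the set $V(j,i,r)$ thus contributes at least $2^{-3j}p_i(r)$ to the left side of (\ref{demand}) with $t=t_j$. The sets $V(j,i,r)$ are disjoint, so
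\[
\sum_{r\text{ waiting}}p_i(r)\le C2^{-j}\tau(t_j)\le\tau(t_j)/4.
\]
By (\ref{capacity}), not every $r>t_j$ is a waiting stage. Hence $(X,Y)\in V(j,i,s)$ for some $s$, and necessarily $s>t_j$ and $p_i(s)>0$. All stages strictly between $t_j$ and $s$ are waiting stages, which proves the first assertion.

Let $n=n(j,i,s)$. From $X\uh n$ we can compute the triple $(j,i,s)$, the number $q$, and a list of at most $q$ strings that includes $Y\uh n$. Thus $K(Y\uh n\mid X\uh n)\le\log q+O(1)$, and the hypothesis on mutual information gives
\[
K(Y\uh n)\le2G(n)+\log q+O(1)\le n+\log\frac1{p_i(s)}-3j+6\log j+O(1).
\]
The constant here does not depend on $j$, $i$, or $s$. So if $j$ is large enough, then $w=Y\uh n$ satisfies (\ref{promote}) for some $t$. For the least such $t$ we have $t_{j+1}\le t$ and $K_t(w)<K_{t-1}(w)$. The left side of (\ref{drop}) is then at least $4^jp_i(s)/2$, whence
\[
\tau(t_{j+1})\ge\tau(t)\ge\frac{4^jp_i(s)}{2C}\ge2p_i(s).\qedhere
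\]
\end{proof}

We now prove the main theorem. We apply Lemma \ref{step} with the finest division $p_0$ until $j$ is large enough to make a suitable coarse division $p_i$ available, and with that one division thereafter.

\begin{theorem}\label{main}
If $R_1$ and $R_2$ are 2-random, then the following conditions are equivalent.
\begin{enumerate}
\item $R_1$ and $R_2$ are independently random.
\item $I_n(R_1,R_2)\le2K(n)+O(1)$.
\item $I_n(R_1,R_2)\le2G(n)+O(1)$, where $G$ is the computable function defined above.
\end{enumerate}
\end{theorem}

\begin{proof}
Observation \ref{necessary} shows that 1 implies 2, and (\ref{KG}) shows that 2 implies 3. Assume that 3 holds and 1 fails. Take $t_j$ and $j_0$ from Lemma \ref{step}. For $j\ge j_0$ and $i\ge1$, let $H(j,i)$ be the statement that
\[
\tau(t_j)\ge2\cdot2^{-b_i}.
\]

First, $H(j,i)$ implies $H(j+1,i+1)$. To see this, apply Lemma \ref{step} to $p_0$, for which (\ref{capacity}) always holds. The resulting stage $s$ satisfies
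\[
\tau(s-1)=\tau(t_j)-\sum_{t_j<r<s}p_0(r)\ge\tfrac34\tau(t_j)>2^{-b_i}.
\]
By Lemma \ref{weights}(1), $\tau(t_{j+1})\ge2p_0(s)\ge2\cdot2^{-b_{i+1}}$.

Second, if $i\le2j$, then $H(j,i)$ implies $H(j+1,i)$. In this case Lemma \ref{weights}(3) shows that $p_i$ satisfies (\ref{capacity}). Lemma \ref{step} and Lemma \ref{weights}(2) then give $\tau(t_{j+1})\ge2p_i(s)\ge2\cdot2^{-b_i}$.

Since $b_k\to\infty$, there is a $k$ such that $H(j_0,k)$ holds. Applying the first implication $k$ times yields $H(j_0+k,2k)$. The second implication now yields $H(j,2k)$ for every $j\ge j_0+k$. Thus $\tau(t_j)$ is bounded away from $0$. This is impossible, because $t_j\ge j$.
\end{proof}

Together with Observation \ref{necessary}, this gives a dichotomy.

\begin{corollary}
If $R_1$ and $R_2$ are 2-random, then
\[
\limsup_{n\to\infty}\big(I_n(R_1,R_2)-2K(n)\big)=
\begin{cases}
-\infty&\text{if $R_1$ and $R_2$ are independently random,}\\
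+\infty&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\section{Dependent Pairs with Little Mutual Information}

In this section we construct dependent pairs that lie just outside the scope of Theorem \ref{main}. Bienvenu and Downey \cite{BD} showed that the randomness deficiency of a nonrandom sequence can grow arbitrarily slowly. We need a version for pairs in which one component is prescribed and the other remains random. Our use of Ku\v{c}era's theorem is modeled on Kjos-Hanssen's \cite{KH}.

\begin{lemma}\label{slow}
Let $R$ be random, let $h(n)\to\infty$, and let $A$ be an oracle such that some $A$-random sequence is not $R$-random. Then there is an $A$-random sequence $S$ such that $R$ and $S$ are not independently random and
\[
K(R\uh n,S\uh n)\ge2n-h(n)-O(1).
\]
\end{lemma}

\begin{proof}
Replacing $h(n)$ by $\min_{m\ge n}h(m)$, we may assume that $h$ is nondecreasing. Define
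\[
d(w)=2^{|w|}\sum_{v\sqsupseteq w}2^{|v|-K(R\uh|v|,\,v)}.
\]
We have $d(\lambda)=O(\sum_n2^{n-K(R\uh n)})<\infty$ and $d(w0)+d(w1)\le2d(w)$. Thus $d$ is a supermartingale, and it is lower semicomputable relative to $R$. Also,
\begin{equation}\label{dbound}
\log d(X\uh n)\ge2n-K(R\uh n,X\uh n).
\end{equation}
By parts 1 and 3 of Theorem \ref{facts}, $d$ is unbounded along $X$ exactly when $X$ is not $R$-random.

Let $P$ be a $\Pi^0_1(A)$ class of $A$-random sequences with $\mu(P)\ge1/2$, and let $P(w)$ be its conditional measure among the extensions of $w$. Put $\theta_k=16^kd(\lambda)$. Starting from $w_0=\lambda$, we construct $w_0\sqsubset v_0\sqsubset w_1\sqsubset v_1\sqsubset\cdots$ so that
\[
P(w_k)\ge1/2\qquad\text{and}\qquad\theta_k\le d(w_k)\le2\theta_k.
\]

Suppose that $w_k$ is given. By the maximal inequality, the conditional probability that $d$ exceeds $8\theta_k$ somewhere beyond $w_k$ is at most $1/4$. The members of $P$ that extend $w_k$ and avoid this event therefore have positive measure. By the Lebesgue density theorem, there is a $v_k\sqsupset w_k$ such that $P(v_k)>3/4$, $h(|v_k|)\ge4k$, and $d\le8\theta_k$ on all strings from $w_k$ to $v_k$. Let
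\[
Q=\{X\sqsupset v_k\mid P(X\uh n)\ge1/2\text{ for all }n\ge|v_k|\}.
\]
This is a $\Pi^0_1(A)$ class. Its complement has conditional measure at most $2(1-P(v_k))<1/2$ among the extensions of $v_k$, so $\mu(Q)>0$. By the hypothesis on $A$ and Theorem \ref{facts}(5), $Q$ contains a sequence $X$ that is not $R$-random. Let $w_{k+1}$ be the shortest prefix of $X$ that extends $v_k$ and has $d(w_{k+1})\ge\theta_{k+1}$. Since $d$ at most doubles with each bit, $w_{k+1}$ is as required.

Let $S$ be the limit of these strings. It lies in the closed set $P$, and $d$ is unbounded along it. If $|v_k|\le n\le|v_{k+1}|$, then $\log d(S\uh n)\le\log(8\theta_{k+1})\le h(n)+O(1)$. The lemma now follows from (\ref{dbound}).
\end{proof}

The first consequence is that the bound in Theorem \ref{main} has no slack.

\begin{theorem}
For every 2-random $R$ and every function $h(n)\to\infty$, there is a 2-random $S$ such that $I_n(R,S)\le2K(n)+h(n)+O(1)$, but $R$ and $S$ are not independently random.
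\end{theorem}

\begin{proof}
The sequence $R$ is itself $\emptyset'$-random and not $R$-random. Apply Lemma \ref{slow} with $A=\emptyset'$, and use (\ref{sym}).
\end{proof}

The second consequence is that 2-randomness is the right hypothesis.

\begin{theorem}\label{hypothesis}
Let $R$ be random but not 2-random, and let $A$ be an oracle such that some $A$-random sequence is not $R$-random. Then there is an $A$-random $S$ such that $I_n(R,S)$ and $I_n(S,R)$ are both at most $2K(n)+O(1)$, but $R$ and $S$ are not independently random.
\end{theorem}

\begin{proof}
By Theorem \ref{facts}(4), $h(n)=n+K(n)-K(R\uh n)$ tends to infinity. For the sequence $S$ of Lemma \ref{slow}, the right side of (\ref{sym}) is at most
\[
(n+K(n)-h(n))+(n+K(n))-(2n-h(n))+O(1)=2K(n)+O(1).\qedhere
\]
\end{proof}

The hypothesis on $A$ always holds for $A=\emptyset$. Taking $A=\emptyset'$ instead gives an exact converse to Theorem \ref{main}, whenever there is a dependence to detect.

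\begin{corollary}
Let $R$ be random, and suppose that some 2-random sequence is not $R$-random. Then $R$ is 2-random if and only if $R$ and $S$ are independently random for every 2-random $S$ with $I_n(R,S)\le2K(n)+O(1)$.
\end{corollary}

Both cases occur. Every 2-random $R$ satisfies the supposition. So does a random $R$ that computes both $\Omega$ and a 2-random sequence. Such an $R$ exists by the Ku\v{c}era--G\'acs theorem \cite{DH}, and it is not 2-random, by Theorem \ref{facts}(3).

We finish with the coupled random pairs of Case and Lutz. Their counterexample is random for the product $\mu[\vec\alpha]$ of a computable sequence $\vec\alpha$ of probability measures on $\{0,1\}^2$. These measures have uniform marginals and are \emph{strongly positive}, meaning that their values are bounded away from $0$. No example of that kind can meet our bound.

\begin{observation}
Let $\vec\alpha$ be a computable, strongly positive sequence of probability measures on $\{0,1\}^2$ with uniform marginals, and let $(R_1,R_2)$ be random with respect to $\mu[\vec\alpha]$. Then $R_1$ and $R_2$ are independently random if and only if $I_n(R_1,R_2)\le2K(n)+O(1)$.
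\end{observation}

\begin{proof}
Both sequences are random \cite[Observation 3.2]{CL}. Suppose that they are not independently random. By the classical and effective forms of Kakutani's theorem (\cite{Kakutani} and \cite[Theorem 3.12]{CL}), $\mu[\vec\alpha]$ and $\mu\times\mu$ are mutually singular. We can thus compute $n_1<n_2<\cdots$ and unions $E_k$ of cells of level $n_k$ with $\mu[\vec\alpha](E_k)>1-2^{-k}$ and $(\mu\times\mu)(E_k)<4^{-k}$. By Markov's inequality and Theorem \ref{facts}(2), for all large $k$ we have $(R_1,R_2)\in E_k$ and $\mu((E_k)_{R_1})\le2^{-k}$. Hence $K(R_2\uh n_k\mid R_1\uh n_k)\le n_k-k+O(1)$. It follows that $I_{n_k}(R_1,R_2)\ge k-O(1)$, whereas $K(n_k)=O(\log k)$. The other direction is Observation \ref{necessary}.
\end{proof}

A computable coupling with memory can behave very differently.

\begin{theorem}\label{omega}
There are a computable probability measure $\nu$ on $\C\times\C$ with uniform marginals and a sequence $S$ with the following properties.
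\begin{enumerate}
\item $S$ is obtained by permuting the bits of $\Omega$, and $S\equiv_T\Omega$.
\item $(\Omega,S)$ is random with respect to $\nu$. In particular, $S$ is random.
\item $I_n(\Omega,S)-2K(n)\to-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $X\in\C$, let $s_0(X)=1$. Let $s_j(X)$ be the least $s\ge s_{j-1}(X)+2$, if there is one, such that the first $j$ bits of $\Omega_s$ are $X\uh j$. Then $s_j(X)>2j$, and whether $s_j(X)=n$ can be decided from $X\uh j$.

We \emph{link} positions of a first sequence $X$ to positions of a second sequence $Y$, numbering positions from $0$. At step $n=s_j(X)$, link position $n$ of $Y$ to the least unlinked position of $X$. If $j$ is a square, also link position $n$ of $X$ to the least unlinked position of $Y$. No links are made at other steps. At most $2j$ links precede step $s_j(X)$, so the least unlinked positions are smaller than $n$, and each position is linked at most once.

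Let $\nu$ be the distribution of the following process. At step $n$, each of the bits $X[n]$ and $Y[n]$ copies the earlier bit to which it is linked at that step, if there is one, and is otherwise a fair coin toss. For $|u|=|w|=n$, let $\ell(u)$ be the number of links made before step $n$ when $u\sqsubseteq X$. Then
\[
\nu(u,w)=
\begin{cases}
2^{\ell(u)-2n}&\text{if $u$ and $w$ agree along these links,}\\
0&\text{otherwise.}
\end{cases}
\]
So $\nu$ is computable, and summing over $w$ shows that its first marginal is uniform.

At step $s_j(X)$ the least unlinked position of $X$ is at least $j$. Position $a$ of $X$ can therefore be linked only at one of the steps $s_0(X),\ldots,s_a(X)$, and so its link, if any, is determined by $X\uh a$. Now fix $w$ of length $n$, and choose $u$ from left to right, copying from $w$ at the positions linked before step $n$ and tossing a coin elsewhere. This produces each $u$ with probability $2^n\nu(u,w)$. Hence the second marginal is also uniform.

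Let $\Phi(X)$ be the partial sequence obtained by copying the bits of $X$ along all the links. Every $s_j(\Omega)$ is defined, so for $X=\Omega$ every position on each side is eventually linked. Thus $S=\Phi(\Omega)$ is a permutation of the bits of $\Omega$, and $\Omega$ computes it. Conversely, from $\Omega\uh a$ we can find the position of $S$ that holds $\Omega[a]$. This proves 1.

Under $\nu$, the sequence $X$ is uniform and $Y$ agrees with $\Phi(X)$ wherever the latter is defined. So, for any family of cells, the set of $X$ such that $u\sqsubseteq X$ and $w\sqsubseteq\Phi(X)$ for some cell $(u,w)$ of the family has $\mu$-measure at most the $\nu$-measure of the union of the family. A Martin-L\"of test for $\nu$ covering $(\Omega,S)$ would thus yield a test for $\mu$ covering $\Omega$. Together with \cite[Observation 3.2]{CL}, this proves 2.

Finally, let $s_j(\Omega)<n\le s_{j+1}(\Omega)$, with $j\ge2$. Then $\ell(\Omega\uh n)\le j+\sqrt j+2$, so Theorem \ref{facts}(1) gives
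\[
K(\Omega\uh n,S\uh n)\ge2n-j-\sqrt j-O(1).
\]
From $n$ and $j$ we can compute $\Omega\uh j$, which consists of the first $j$ bits of $\Omega_n$. We can then compute all links made before step $n$, and these include the links of positions $0,\ldots,j-1$ of $\Omega$. This reveals $j$ bits of $S\uh n$ together with their positions. Hence both $K(\Omega\uh n)$ and $K(S\uh n)$ are at most $n-j+K(n)+O(\log j)$. By (\ref{sym}),
\[
I_n(\Omega,S)\le2K(n)-j+\sqrt j+O(\log j).
\]
Since $j\to\infty$ as $n\to\infty$, this proves 3.
\end{proof}

The sequences in Theorem \ref{omega} are not independently random, since each computes the other. By Theorem \ref{integral}, they nevertheless satisfy every computable bound on mutual information that even one independently random pair satisfies. Combining this with Theorem \ref{main} gives our last result.

\begin{corollary}
There is a computable function $f$ such that the condition $I_n(R_1,R_2)\le f(n)+O(1)$ characterizes independent randomness among pairs of 2-random sequences. No computable function does so among all pairs of random sequences.
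\end{corollary}

\end{document}
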